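# Multi-Task Learning with Unknown Excess Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting tasks by their excess risks protects multi-task learning from label noise, but an excess risk depends on the best loss that a task could reach on its own. ExcessMTL (He et al., 2024) estimates it during joint training. We ask how well the largest excess risk can be minimized, by any estimator, if no task is ever trained alone. For $m$ smooth convex tasks and task weights that never exceed $\gamma<1$, we prove that the best approximation factor is exactly
$$\max\{1/\gamma,\;2-1/m\}.$$
Raising the cap beyond $m/(2m-1)$ therefore gains nothing until it reaches one, where the factor drops to one. A multiplicative weight algorithm attains the bound. We also identify what ExcessMTL itself optimizes in two regimes. With two possibly non-convex tasks and exact gradients, it finds stationary points of the unweighted sum. For least squares with $\pm1$ features and batch size one, it minimizes the largest raw loss, label noise included.

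## 1 Introduction

A multi-task learning (MTL) method that favors high-loss tasks also favors tasks with noisy labels. A known remedy is to subtract from each loss its smallest achievable value and to minimize the largest remainder (Agarwal & Zhang, 2022). Algorithms that provably solve this problem obtain the subtracted values by training one extra model per task (Zhang et al., 2024). He et al. (2024) suggest a shortcut. Their method, ExcessMTL, estimates each excess risk from the gradients that joint training already produces. However, their convergence proof assumes that the weight update receives unbiased excess risks, so it does not cover the estimate.

In this work, we study the question behind the shortcut: *how much is lost by never training a task alone?* We allow any rule for choosing task weights, any number of training runs, and complete local information about every loss at every model visited. If no weight exceeds $\gamma<1$, the optimal approximation factor is $\max\{1/\gamma,2-1/m\}$. Without a cap, a deterministic method that solves the problem exactly must, on some instances, give almost all the weight to each task in turn. In particular, a more accurate local estimate cannot give ExcessMTL a better worst-case guarantee than uniform weights.

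The matching algorithm repeats three steps: i) train with the weight of each task moderately raised, ii) derive from these runs a target loss for each task, iii) move weight toward the tasks that miss their targets. The targets are certified against the optimal losses even though those losses stay unknown. For example, weights of at most $1/2$ give a 2-approximation for any number of tasks.

Finally, we analyze ExcessMTL with its actual estimate. Its weights have a closed form up to bounded factors. In two regimes, the method turns out to solve the problem of one of its own baselines, uniform scalarization or GroupDRO. With three quadratic tasks, its approximation factor is unbounded.

## 2 Preliminaries

### 2.1 Excess Risks

There are $m\ge2$ tasks with risks $\ell=(\ell_1,\dots,\ell_m)$ on a parameter set $\Theta$. Write
$$\ell_i^*=\min_{\theta\in\Theta}\ell_i(\theta),\qquad \mathcal E_i(\theta)=\ell_i(\theta)-\ell_i^*,\qquad \mathrm{OPT}=\min_{\theta\in\Theta}\max_i\mathcal E_i(\theta).$$
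Let $\Delta_m$ be the probability simplex, with vertices $e_i$. If $\theta$ minimizes $\langle\alpha,\ell\rangle$ to within $\delta$ for some $\alpha\in\Delta_m$, then comparison with a min-max solution gives
$$\langle\alpha,\mathcal E(\theta)\rangle\le\mathrm{OPT}+\delta.\tag{1}$$
Uniform weights thus give an $m$-approximation, a classical fact (Aissi et al., 2009).

### 2.2 Multi-Task Learning with Estimated Excess Risks

Let $g_i^{(t)}\in\mathbb R^d$ be the gradient of task $i$ in the shared parameters at step $t$. ExcessMTL starts from uniform weights and computes, with $0/0=0$,
$$\hat{\mathcal E}_i^{(t)}=\sum_{j=1}^d\frac{(g_{ij}^{(t)})^2}{\sqrt{\sum_{n\le t}(g_{ij}^{(n)})^2}},\qquad \alpha_i^{(t+1)}\propto\alpha_i^{(t)}\exp\big(\eta_\alpha\hat{\mathcal E}_i^{(t)}\big).\tag{2}$$
The shared parameters then move by $-\eta_\theta\sum_i\alpha_i^{(t+1)}g_i^{(t)}$. Each task-specific head takes a gradient step of size $\eta_\theta$ on its own loss. As in Algorithm 1 of He et al. (2024), $\eta_\alpha>0$ is a constant.

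## 3 Multi-Task Learning without Single-Task Training

We formalize the question in Section 3.1, give the algorithm in Section 3.2, compare it with earlier methods in Section 3.3, and state matching bounds in Section 3.4.

### 3.1 Motivations and Objectives

A *problem class* consists of a compact convex set $\Theta$, a starting point in it, and constants $B,G$. Its instances are the $m$-tuples of convex $G$-smooth losses with values in $[0,B]$ on $\Theta$.

**Definition 3.1 (Weighting method).** A weighting method knows the problem class and initially visits the starting point. At each step, it picks a point $\theta$ in the convex hull of the points visited and observes the germ of every loss at $\theta$. This includes the value and all derivatives that exist. It then chooses $\alpha\in\Delta_m$ and $\eta\in[0,1/G]$ and visits
$$\Pi_\Theta\Big(\theta-\eta\sum_i\alpha_i\nabla\ell_i(\theta)\Big),$$
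where $\Pi_\Theta$ is the Euclidean projection. After finitely many steps, it outputs any $\hat\theta\in\Theta$. Its choices may be random and may depend on the whole history. It is *$\gamma$-capped* if $\max_i\alpha_i\le\gamma$ at every step.

The definition allows restarts, parallel models, Taylor estimates of any order, and extrapolated learning curves. The cap $1/m$ forces uniform scalarization, and the cap $1$ permits single-task training.

**Definition 3.2 (Attainable factor).** A factor $\rho$ is attainable at cap $\gamma$ if, for every problem class and every $\varepsilon>0$, some $\gamma$-capped method satisfies $\mathbb E\max_i\mathcal E_i(\hat\theta)\le\rho\,\mathrm{OPT}+\varepsilon$ on all instances.

At cap $1$, the factor $1$ is attainable by first computing each $\ell_i^*$ (Zhang et al., 2024). Our objective is the smallest attainable factor at every other cap.

### 3.2 Algorithm

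Let $\mathrm{Train}(q)$ return a model that minimizes $\langle q,\ell\rangle$ to within $\delta$. Projected gradient descent with fixed weights $q$ and step $1/G$ does so in $\lceil G\operatorname{diam}(\Theta)^2/(2\delta)\rceil$ steps (Beck & Teboulle, 2009). We write $h^\pm=\max\{\pm h,0\}$ coordinatewise.

> **Algorithm 1: CappedMTL**
>
> **Input:** level $0<\tau\le m/(2m-1)$, step size $0<\eta\le1/2$, number of rounds $T$.
>
> Initialize $p=(1/m,\dots,1/m)$. For $t=1,\dots,T$:
>
> 1. For each $i$, set $\lambda_i=\min\{1,\frac{1-\tau}{1-p_i}\}$, $\;q^i=\lambda_ip+(1-\lambda_i)e_i$, and $\vartheta^i=\mathrm{Train}(q^i)$.
> 2. Let $\theta_t$ be the model among $\vartheta^1,\dots,\vartheta^m$ with the smallest $\langle p,\ell\rangle$.
> 3. Set $b_j=\min_i\ell_j(\vartheta^i)$ for each $j$, and $w=\langle p,\ell(\theta_t)-b\rangle$.
> 4. Set the targets $u_i=b_i+\lambda_iw/\tau$ and the gaps $h_i=\ell_i(\theta_t)-u_i$.
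> 5. With $\kappa=\langle p,h^+\rangle/\langle p,h^-\rangle$ and $0/0=0$, update $p_i\leftarrow p_i\big(1+\frac{\eta\tau}{B}(h_i^+-\kappa h_i^-)\big)$.
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta_t$.

**Raised runs.** The vector $q^i$ gives task $i$ the weight $\max\{p_i,\tau\}$ and shrinks the other weights proportionally.

**Certified targets.** The best observed loss $b_i$ can lie far above $\ell_i^*$. However, both this hidden gap and the observed conflict $w$ contribute to OPT. Lemma A.1 uses this to show that any model meeting the target $u_i$ has $\mathcal E_i\le(\mathrm{OPT}+\delta)/\tau$.

**Multiplicative weight update.** The condition $\tau\le m/(2m-1)$ ensures that $\theta_t$ meets the targets on average under $p$. The update turns this into a guarantee for each task. A task with $p_i\ge\tau$ always meets its target, so its weight stops growing.

### 3.3 Conceptual Comparison

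**Minimax excess risk optimization** (Agarwal & Zhang, 2022; Zhang et al., 2024) attains factor one by minimizing every risk separately. Theorem 3.5 shows that such a stage is unavoidable for deterministic weighting methods.

**Scenario aggregation** (Chassein & Goerigk, 2016) averages groups of $r$ objectives and obtains factor $r$ for combinatorial min-max regret. The aggregated problem still uses every individual optimum. In the convex setting, CappedMTL obtains factor $r$ for every $r\in[2,m]$ from weights at most $1/r$, without any individual optimum.

**ExcessMTL** (He et al., 2024) needs only one run. Corollary 3.6 limits what its update can guarantee, even with a different local estimate.

### 3.4 Theoretical Analysis

For $1/m\le\gamma<1$, let $\rho_m(\gamma)=\max\{1/\gamma,\,2-1/m\}$.

**Theorem 3.3 (Convergence).** *Let $T\ge4\log m$, $\eta=\sqrt{(\log m)/T}$ and $\tau=1/((1+\eta)\rho_m(\gamma))$. Then Algorithm 1 is $\gamma$-capped and*
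$$\max_i\mathcal E_i(\bar\theta)\le\max_i\frac1T\sum_{t=1}^T\mathcal E_i(\theta_t)\le\rho_m(\gamma)\Big(\mathrm{OPT}+2\delta+4B\sqrt{\tfrac{\log m}{T}}\Big).$$

The proof is in Appendix A. Given Train, the second inequality does not need convexity. The factor cannot be improved.

**Theorem 3.4 (Optimal Factor).** *For all $m\ge2$ and $1/m\le\gamma<1$, the smallest factor attainable at cap $\gamma$ is $\rho_m(\gamma)$.*

With two tasks, the factor is $2$ at equal weights, falls to $3/2$ at cap $2/3$, and stays there for every larger cap below one. The jump at one concerns guarantees that are uniform in $B/\mathrm{OPT}$. For fixed $B$, a run with weight $\gamma$ on task $i$ reveals $\ell_i^*$ to within $(1-\gamma)B/\gamma$.

The same construction constrains methods that have no cap.

**Theorem 3.5 (Necessity of Single-Task Training).** *Let $1/m\le\gamma<1$ and $1\le\rho<1/\gamma$. There are a problem class and an instance $I_0$ in it with the following property. Every deterministic weighting method that guarantees $\max_i\mathcal E_i(\hat\theta)\le\rho\,\mathrm{OPT}+1$ on the class gives each of the $m$ tasks a weight above $\gamma$ at some step of its run on $I_0$.*

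For $\rho=1$, the threshold $\gamma$ can be arbitrarily close to one.

**Corollary 3.6 (Local Estimates).** *Replace the estimate in (2) by any real-valued function of the task's own observations that is invariant under permuting the coordinates of $\theta$. With projected steps of size at most $1/G$ and any deterministic output rule, the resulting method attains no factor below $m$.*

These three results are proved in Appendix B.

## 4 What ExcessMTL Optimizes

We now study the update (2) itself. The proofs are in Appendix C.

### 4.1 The Weights in Closed Form

**Lemma 4.1 (Telescoping).** *Suppose all gradient entries lie in $[-L,L]$. Let*
$$S_i^{(t)}=\sum_{n\le t}\hat{\mathcal E}_i^{(n)},\qquad N_i^{(t)}=\sum_{j=1}^d\Big(\sum_{n\le t}(g_{ij}^{(n)})^2\Big)^{1/2}.$$
*Then $2N_i^{(t)}-2dL\le S_i^{(t)}\le2N_i^{(t)}$.*

Hence $\alpha_i^{(t+1)}\propto\exp(2\eta_\alpha N_i^{(t)})$, up to factors bounded uniformly in $t$. The weights compare root-mean-square gradients, which contain sampling noise as well as signal.

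### 4.2 Exact Gradients

**Theorem 4.2 (Reduction to Uniform Scalarization).** *Let $m=2$, with unconstrained shared and task-specific parameters. Suppose each $\ell_i$ is (i) $L$-Lipschitz, (ii) $G$-smooth and (iii) valued in $[0,B]$. For any fixed $\eta_\alpha>0$ and $0<\eta_\theta\le1/G$, ExcessMTL with exact gradients satisfies*
$$\frac1T\sum_{t=1}^T\big\|\nabla(\ell_1+\ell_2)(\theta^{(t)})\big\|_2^2=O\big(T^{-1/4}\sqrt{\log T}\big).$$
*If the estimates are divided by constants $c_1,c_2>0$ and $\eta_\theta\le\min_ic_i/(G\max_ic_i)$, the same holds for $\ell_1/c_1+\ell_2/c_2$.*

Under conditions (i)–(iii), He et al. (2024) show that some convex combination of the gradients becomes small. Theorem 4.2 identifies the combination for two tasks. Its second part covers their scale processing, in which $c_i$ is the initial estimate.

The idea is that two opposite gradients of equal size cancel only under equal weights. The proof needs a potential function, because the iterates need not converge and (2) normalizes each coordinate by its own history.

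With more tasks, the method can be much worse than uniform weights.

**Proposition 4.3 (Unbounded Factor).** *For $K\ge1$, let*
$$\ell_1=\tfrac12(x-1)^2,\qquad\ell_2=\tfrac12(x+1)^2,\qquad\ell_3=\tfrac1{4K}(y-K)^2,$$
*with shared parameters $(x,y)$ starting at the origin and $\eta_\theta\le1$. Then $\mathrm{OPT}=1/2$, attained by uniform scalarization. Every iterate of ExcessMTL has $\mathcal E_3\ge K/4-C$, where $C$ depends only on $\eta_\alpha$.*

### 4.3 Stochastic Gradients

**Theorem 4.4 (Reduction to GroupDRO).** *Let $\ell_i(\theta)=\frac12\mathbb E_{P_i}(\langle\theta,x\rangle-y)^2$, where $P_1,\dots,P_m$ are distributions with $x\in\{\pm1\}^d$ and bounded $y$. Run ExcessMTL for $T$ steps with projection onto a compact convex $\Theta$, one fresh sample per task per step, and $\eta_\theta=c/\sqrt T$ for a constant $c>0$. The average iterate $\bar\theta$ satisfies*
$$\mathbb E\max_i\ell_i(\bar\theta)\le\min_{\theta\in\Theta}\max_i\ell_i(\theta)+O(T^{-1/2}).$$

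This is the objective of GroupDRO (Sagawa et al., 2020), in which no Bayes error is subtracted. For example, take $\Theta=[0,1]$ and $x=1$. Let task 1 have labels $\pm\sigma$ with equal probability, and let task 2 have the clean label $1$. The min-max excess risk solution is $1/2$ for every $\sigma$. By Theorem 4.4 and strong convexity, $\bar\theta$ instead converges in mean square to $\max\{0,(1-\sigma^2)/2\}$. For $\sigma\ge1$, this is the optimum of the noisy task alone.

These statements are asymptotic. They do not contradict the robustness that He et al. (2024) observe with deep networks and Adam. They do show that this robustness cannot in general be attributed to the min-max excess risk objective.

## 5 Related Work

**Min-max excess risk** is studied statistically by Agarwal & Zhang (2022) and Mo et al. (2024), and algorithmically by Zhang et al. (2024). These works estimate the individual optima directly. DoReMi (Xie et al., 2023) substitutes the losses of one jointly trained reference model. We are not aware of an earlier sharp bound on the cost of avoiding single-task training.

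**Min-max regret** is the same objective in robust optimization. The factor $m$ for uniform weights (Aissi et al., 2009) is the endpoint $\gamma=1/m$ of Theorem 3.4. The closest intermediate result is that of Chassein & Goerigk (2016), discussed in Section 3.3.

**Adaptive and uniform weights** often perform alike in experiments (Kurin et al., 2022; Xin et al., 2022). Gama & Grassi (2025) show that several other methods choose equal weights when two tasks are assumed to have equal gradient norms or equal losses. Theorem 4.2 assumes no similarity between the tasks.

**Techniques.** Turning averaged constraints into individual ones by multiplicative weights is standard (Arora et al., 2012). The new ingredient of Algorithm 1 is its targets. Our lower bounds use indistinguishable instances in the manner of Nemirovski & Yudin (1983). The upper inequality in Lemma 4.1 is the usual AdaGrad estimate (Duchi et al., 2011), and (5) below is a be-the-leader inequality (Kalai & Vempala, 2005). The descent step in the proof of Theorem 4.2 follows the treatment of slowly varying weights in He et al. (2024).

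## 6 Conclusion

When task weights are capped at $\gamma<1$, the largest excess risk can be approximated within $\max\{1/\gamma,2-1/m\}$ and no better. The estimate used by ExcessMTL measures gradient size, and in two regimes it leads back to uniform scalarization or GroupDRO. Our lower bounds concern gradient steps without momentum, and they use non-quadratic losses with nearly flat directions. The optimal factor under a bounded condition number remains open.

## A Proof for Convergence

**Lemma A.1.** *In any round of Algorithm 1 that starts with a positive $p\in\Delta_m$:*

*(a) $u_i\le\ell_i^*+(\mathrm{OPT}+\delta)/\tau$ for all $i$;*

*(b) $\langle p,h\rangle\le0$;*

*(c) $h_i\le0$ whenever $p_i\ge\tau$.*

*Proof.* (a) Coordinatewise, $\ell(\vartheta^i)\ge b\ge\ell^*$ and $q^i\ge\lambda_ip$. Also $q_i^i\ge\tau$. By the choice of $\theta_t$ and by (1),
$$\begin{aligned}\lambda_iw&\le\lambda_i\langle p,\ell(\vartheta^i)-b\rangle\le\langle q^i,\ell(\vartheta^i)-b\rangle\\&=\langle q^i,\mathcal E(\vartheta^i)\rangle-\langle q^i,b-\ell^*\rangle\le\mathrm{OPT}+\delta-\tau(b_i-\ell_i^*).\end{aligned}$$
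Divide by $\tau$ and rearrange.

(b) We have $\langle p,h\rangle=w(1-\langle p,\lambda\rangle/\tau)$ and $w\ge0$, so it suffices to show $\langle p,\lambda\rangle\ge\tau$. If some $p_i\ge\tau$, then $\lambda_i=1$ and that term alone suffices. Otherwise, convexity of $x\mapsto x/(1-x)$ gives
$$\langle p,\lambda\rangle=(1-\tau)\sum_i\frac{p_i}{1-p_i}\ge(1-\tau)\frac m{m-1}\ge\tau.$$
The last inequality is equivalent to $\tau\le m/(2m-1)$.

(c) Here $\lambda_i=1$ and $w\ge p_i(\ell_i(\theta_t)-b_i)\ge\tau(\ell_i(\theta_t)-b_i)$. ∎

**Proof of Theorem 3.3.** Write $\rho=\rho_m(\gamma)$, so that $\tau\le1/\rho\le m/(2m-1)$. Let $z=\frac\tau B(h^+-\kappa h^-)$. By (b), $\kappa\in[0,1]$ and $\langle p,z\rangle=0$. Both $\ell_i(\theta_t)-b_i$ and $\lambda_iw/\tau$ lie in $[0,B/\tau]$, so $|z_i|\le1$. By induction, $p$ remains a positive probability vector.

By (c), $p_i$ can increase only when it is below $\tau$. Thus $p_i\le\max\{1/m,(1+\eta)\tau\}\le\gamma$ throughout. Since $q_j^i\le\max\{p_j,\tau\}$, the method is $\gamma$-capped.

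Add a subscript $t$ for the round. The final weight is $\frac1m\prod_t(1+\eta z_{i,t})\le1$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence
$$\sum_tz_{i,t}\le\frac{\log m}\eta+\eta T=2\eta T.$$
As $\kappa\le1$, we have $h_i\le Bz_i/\tau$. Together with (a), this yields
$$\frac1T\sum_t\mathcal E_i(\theta_t)\le\frac{\mathrm{OPT}+\delta+2B\eta}\tau\le\rho\,(\mathrm{OPT}+2\delta+4B\eta),$$
where we used $1/\tau=(1+\eta)\rho$, $\mathrm{OPT}\le B$ and $\eta\le1/2$. Jensen's inequality gives the bound for $\bar\theta$. ∎

## B Proofs for the Lower Bounds

Fix $\gamma\in[1/m,1)$ and let $\bar s=(1-\gamma)/\gamma\le m-1$. Choose $0<s<\bar s$, $D\ge m$ and $G\ge m^2$. For $c\in\{0,D\}$, define $\phi_c$ by $\phi_c(0)=0$ and the following continuous derivative:

- it equals $-(m-1)$ for $x\le1$;
- it then rises with slope $G$ until it reaches $-s$, at $x_1=1+(m-1-s)/G$;
- it stays at $-s$ on $[x_1,x_1+c/s]$;
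- it then rises with slope $G$ to $0$ and stays there.

Each $\phi_c$ is convex and $G$-smooth, and $\phi_D=\phi_0$ on $(-\infty,x_1]$. Moreover,
$$\phi_c(x)\ge-(m-1)x,\qquad\min\phi_c=-(m-1)-\frac{(m-1)^2}{2G}-c.\tag{3}$$
The minimum is attained in $[0,X]$, where $X=2+D/s$.

Let $\Theta=[0,X]^m$ with starting point $0$. For $k\in\{0,\dots,m\}$, instance $I_k$ has losses
$$\ell_i^k(\theta)=D+m+\phi_{c}(\theta_i)+\sum_{j\ne i}\theta_j,\qquad c=D\cdot\mathbf 1[i=k].$$
They take values in $[0,B]$ with $B=D+m+mX$. The excess risks are
$$\mathcal E_i^k(\theta)=\phi_c(\theta_i)-\min\phi_c+\sum_{j\ne i}\theta_j.$$
So in $I_k$, task $k$ can gain an extra $D$ along a shallow slope.

**Lemma B.1.** *Let $k\ge1$. If a run on $I_0$ always has $\alpha_k\le\gamma$, then the run on $I_k$ with the same random seed is identical.*

*Proof.* Let $x_0=1+(m-1-\bar s)/G<x_1$, so that $\phi_0'(x_0)=-\bar s$. On $I_0$, a step updates coordinate $k$ by
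$$x\mapsto\Pi_{[0,X]}\big(x-\eta(\alpha_k\phi_0'(x)+1-\alpha_k)\big).$$
This map is nondecreasing because $\eta\le1/G$. At $x_0$, the weighted derivative equals $1-\alpha_k/\gamma\ge0$. The map therefore preserves $[0,x_0]$, as does taking convex combinations. Every observed point thus has $\theta_k\le x_0$, and the two instances agree in a neighborhood of each such point. ∎

**Lemma B.2.** *We have $\mathrm{OPT}(I_0)\le m$. For $k\ge1$,*
$$\mathrm{OPT}(I_k)\le U:=m+\frac{D-m}{1+s}+\frac{m^2}G.$$

*Proof.* For $I_0$, take $\theta=0$. For $I_k$, let $z=(D-m)/(1+s)\in[0,D/s]$ and take $\theta=(x_1+z)e_k$. Then
$$\mathcal E_k^k=D-sz+\frac{s^2}{2G}=m+z+\frac{s^2}{2G}\le U,$$
and for $i\ne k$,
$$\mathcal E_i^k=m-1+\frac{(m-1)^2}{2G}+x_1+z\le U.\qquad∎$$

**Proof of Theorem 3.4.** Theorem 3.3 shows that $\rho_m(\gamma)$ is attainable. For the converse, (3) gives, for every $\theta\in\Theta$,
$$\frac1m\sum_{k=1}^m\mathcal E_k^k(\theta)=\frac1m\sum_{k=1}^m\big(\phi_D(\theta_k)+(m-1)\theta_k\big)-\min\phi_D\ge D+m-1.$$
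By Lemma B.1, the output of a $\gamma$-capped method has the same distribution on all the $I_k$. Hence $\mathbb E\max_i\mathcal E_i^k(\hat\theta)\ge D+m-1$ for some $k\ge1$.

Since $\varepsilon$ is arbitrary in Definition 3.2, every attainable factor satisfies $\rho\ge(D+m-1)/U$. Taking $D=m$ and $G\to\infty$ gives $\rho\ge2-1/m$. Taking $D\to\infty$ and then $s\uparrow\bar s$ gives $\rho\ge1+\bar s=1/\gamma$. ∎

**Proof of Theorem 3.5.** Take $G=m^2$ and $s<\bar s$ with $1+s>\rho$. Choose $D$ so large that
$$D-(m-1)(\rho m+1)>\rho U+1.\tag{4}$$
Suppose task $k$ never receives a weight above $\gamma$ on $I_0$. By Lemma B.1, the output $\hat\theta$ is the same on $I_0$ and $I_k$. For any $i\ne k$, the guarantee on $I_0$ gives $\hat\theta_k\le\mathcal E_i^0(\hat\theta)\le\rho m+1$. By (3), $\mathcal E_k^k(\hat\theta)\ge D-(m-1)\hat\theta_k$. By (4), this violates the guarantee on $I_k$. ∎

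**Proof of Corollary 3.6.** On $I_0$, the uniformly weighted gradient vanishes at $0$, and the germs of the losses there differ only by permutations of coordinates. By induction, all estimates are equal, the weights stay uniform, and the iterate stays at $0$. Apply Theorem 3.5 with $\gamma=1/m$. ∎

## C Proofs for ExcessMTL

Constants in $O(\cdot)$ may depend on everything except $T$.

### C.1 Properties of the Weights

**Proof of Lemma 4.1.** Fix a task and a coordinate, with gradient entries $g_t$. Put $a_t=(\sum_{n\le t}g_n^2)^{1/2}$ and $\Delta_t=a_t-a_{t-1}$. Steps with $a_t=0$ contribute nothing. For the others,
$$\frac{g_t^2}{a_t}=2\Delta_t-\frac{\Delta_t^2}{a_t},\qquad\frac{\Delta_t}{a_t}\le\min\Big\{1,\frac{L^2}{a_t^2}\Big\}.$$
The last bound is nonincreasing in $a_t$, so
$$0\le\sum_t\frac{\Delta_t^2}{a_t}\le\int_0^\infty\min\{1,L^2/a^2\}\,da=2L.$$
Sum the identity over steps and coordinates. ∎

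We need two further facts, valid for any positive initial weights. Let
$$\Phi_t=\frac1{\eta_\alpha}\log\sum_i\alpha_i^{(1)}e^{\eta_\alpha S_i^{(t)}}.$$
Then $\Phi_0=0$, and the gradient of this convex function of $S^{(t)}$ is $\alpha^{(t+1)}$. Therefore
$$\langle\alpha^{(t+1)},\hat{\mathcal E}^{(t)}\rangle\ge\Phi_t-\Phi_{t-1}\ge0,\qquad\Phi_T\ge\max_iS_i^{(T)}-O(1).\tag{5}$$
The normalizer in (2) is at least one, so $\alpha_i^{(t)}\ge\alpha_i^{(t+1)}e^{-\eta_\alpha\hat{\mathcal E}_i^{(t)}}$. This gives $\alpha_i^{(t+1)}-\alpha_i^{(t)}\le\eta_\alpha\hat{\mathcal E}_i^{(t)}$. By Lemma 4.1,
$$\sum_{t\le T}\|\alpha^{(t+1)}-\alpha^{(t)}\|_1\le2\eta_\alpha\sum_iS_i^{(T)}=O(\sqrt T).\tag{6}$$

**Proof of Proposition 4.3.** The sum of the losses is minimized at $(0,K)$, where the largest excess risk is $1/2$. No point does better on both of the first two tasks.

In ExcessMTL, symmetry keeps $x=0$ and $\alpha_1=\alpha_2$. The coordinate $y$ stays in $[0,K]$, where $|\partial_y\ell_3|\le1/2$. Thus $S_1^{(t)}=\sum_{n\le t}n^{-1/2}\ge2\sqrt t-2$, while $S_3^{(t)}\le\sqrt t$ by Lemma 4.1. It follows that $\alpha_3^{(t+1)}\le e^{\eta_\alpha(2-\sqrt t)}$, and so
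$$y\le\tfrac12\sum_{t\ge1}e^{\eta_\alpha(2-\sqrt t)}<\infty$$
at all times. Finally, $\mathcal E_3\ge K/4-y/2$. ∎

### C.2 Proof for Uniform Scalarization

We use the potential $\Psi(a,b)=(\sqrt a+\sqrt b)^2/4$. It is concave, increasing, and at most $(a+b)/2$.

**Lemma C.1.** *Let $a,b>0$, $g,h\ge0$ and $p\in[0,1]$. With $x=g/a$ and $y=h/b$,*
$$p\,gx+(1-p)hy+\frac{(g-h)^2}{8\max\{a,b\}}\le gx\,\partial_a\Psi+hy\,\partial_b\Psi+|pg-(1-p)h|\,(x+y).$$

*Proof.* The case $g=h=0$ is trivial, so by symmetry assume $g\ge h$ and $g>0$. Set
$$r=\sqrt{ab},\qquad\beta=\frac{g-h}{g+h},\qquad H=\frac{gh}{g+h}(x+y).$$
First,
$$p\,gx+(1-p)hy-H=\frac{pg-(1-p)h}{g+h}(gx-hy)\le|pg-(1-p)h|\,(x+y).\tag{7}$$
Second,
$$\frac{gx+hy}2-H=\frac\beta2\big((g-h)x+h(x-y)\big)\ge\frac{(g-h)^2}{4a}-\frac\beta2h|x-y|.\tag{8}$$
Third, $H=\frac r2\sqrt{1-\beta^2}\sqrt{xy}\,(x+y)$. We use $\sqrt{1-\beta^2}\le1-\beta^2/2$ and
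$$2xy\le\sqrt{xy}\,(x+y)\le x^2+y^2-\tfrac12(x-y)^2$$
to obtain
$$\frac r2(x^2+y^2)-H\ge\frac r4\big((x-y)^2+\beta^2xy\big)\ge\frac\beta2\sqrt{gh}\,|x-y|\ge\frac\beta2h|x-y|.\tag{9}$$
Since $gx\,\partial_a\Psi+hy\,\partial_b\Psi=\frac14(gx+hy)+\frac r4(x^2+y^2)$, averaging (8) and (9) shows that this quantity is at least $H+(g-h)^2/(8a)$. Combine this with (7). ∎

**Proof of Theorem 4.2.** We prove the first claim for any positive initial weights, and for shared and head step sizes that may vary within a fixed interval $[\eta_0,1/G]$ with $\eta_0>0$. Let $v_t=\sum_i\alpha_i^{(t+1)}g_i^{(t)}$, let $\eta_t$ be the shared step size, and let $\zeta_{i,t}$ be the gradient of head $i$.

*Step 1: the updates become small.* Smoothness gives
$$\ell_i(\theta^{(t+1)})\le\ell_i(\theta^{(t)})-\eta_t\langle g_i^{(t)},v_t\rangle+\frac{\eta_t}2\|v_t\|^2-\frac{\eta_0}2\|\zeta_{i,t}\|^2.\tag{10}$$
Averaging with weights $\alpha^{(t+1)}$ yields
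$$\frac{\eta_0}2\|v_t\|^2\le\langle\alpha^{(t+1)},\ell(\theta^{(t)})-\ell(\theta^{(t+1)})\rangle.$$
Summation by parts, boundedness of the losses and (6) give $\sum_t\|v_t\|^2=O(\sqrt T)$. By Cauchy–Schwarz, $\sum_t\|v_t\|=O(T^{3/4})$. Summing (10) for a fixed $i$ then gives $\sum_t\|\zeta_{i,t}\|^2=O(T^{3/4})$.

*Step 2: one coordinate.* Fix $j$ and write $g_t=|g_{1j}^{(t)}|$, $h_t=|g_{2j}^{(t)}|$ and $p_t=\alpha_1^{(t+1)}$. Then $|p_tg_t-(1-p_t)h_t|\le|v_{tj}|$. Define
$$a_t^2=\sum_{n\le t}g_n^2,\qquad b_t^2=\sum_{n\le t}h_n^2,\qquad\tilde a_t^2=L^2+a_t^2,\qquad\tilde b_t^2=L^2+b_t^2.$$
Lemma 4.1, applied to the scalar sequence $L,g_1,g_2,\dots$, gives $\sum_tg_t^2/\tilde a_t\ge2\tilde a_T-3L$. Also $\sum_tg_t^2/a_t\le2a_T$. So the nonnegative terms $g_t^2/a_t-g_t^2/\tilde a_t$ sum to at most $3L$, and likewise for $h$.

Apply Lemma C.1 at $(\tilde a_t,\tilde b_t)$. We have $g_t^2/\tilde a_t\le2(\tilde a_t-\tilde a_{t-1})$, and similarly for $h$. By concavity, the two derivative terms together are at most $2\Psi(\tilde a_t,\tilde b_t)-2\Psi(\tilde a_{t-1},\tilde b_{t-1})$. Their sum over $t$ is at most
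$$2\Psi(\tilde a_T,\tilde b_T)-2L\le a_T+b_T.$$
Next, $\sum_tg_t^2/\tilde a_t^2\le\log(\tilde a_T^2/L^2)\le\log(T+1)$, and similarly for $h$. By Cauchy–Schwarz and Step 1, the last term in Lemma C.1 sums to $O(T^{1/4}\sqrt{\log T})$. Since $\tilde a_t,\tilde b_t\le L\sqrt{T+1}$, we conclude that
$$\sum_t\Big(p_t\frac{g_t^2}{a_t}+(1-p_t)\frac{h_t^2}{b_t}\Big)+\frac{\sum_t(g_t-h_t)^2}{8L\sqrt{T+1}}\le a_T+b_T+O\big(T^{1/4}\sqrt{\log T}\big).\tag{11}$$

*Step 3: cancellation.* Sum (11) over $j$. The first term becomes $\sum_t\langle\alpha^{(t+1)},\hat{\mathcal E}^{(t)}\rangle$. By (5) and Lemma 4.1, this is at least $N_1^{(T)}+N_2^{(T)}-O(1)$, which cancels the leading term on the right. Hence
$$\sum_{t,j}\big(|g_{1j}^{(t)}|-|g_{2j}^{(t)}|\big)^2=O\big(T^{3/4}\sqrt{\log T}\big).$$
If $v$ is a convex combination of real numbers $g$ and $h$, then $|g+h|\le\big||g|-|h|\big|+2|v|$, as one checks for equal and opposite signs. Therefore $\sum_t\|g_1^{(t)}+g_2^{(t)}\|^2=O(T^{3/4}\sqrt{\log T})$. Adding the head gradients from Step 1 proves the first claim.

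*Step 4: scale processing.* The estimate (2) is positively homogeneous of degree one in the gradients. The scaled algorithm is therefore the unscaled one on the losses $\ell_i/c_i$, with weights proportional to $c_i\alpha_i$, shared step $\eta_\theta\sum_ic_i\alpha_i^{(t+1)}$, and head steps $\eta_\theta c_i$. These losses are $(G/\min_ic_i)$-smooth, and the steps lie in $[\eta_\theta\min_ic_i,\ \min_ic_i/G]$. Steps 1–3 apply. ∎

### C.3 Proof for GroupDRO

**Proof of Theorem 4.4.** Let $f_{i,t}$ be the loss on the sample of task $i$ at step $t$. Let $r_{i,t}$ be its residual at $\theta^{(t)}$, so that $f_{i,t}(\theta^{(t)})=r_{i,t}^2/2$. Residuals are uniformly bounded on $\Theta$.

Every gradient entry has magnitude $|r_{i,t}|$. With $a_{i,t}^2=\sum_{n\le t}r_{i,n}^2$, we get $\hat{\mathcal E}_i^{(t)}=d\,r_{i,t}^2/a_{i,t}$ and $N_i^{(t)}=d\,a_{i,t}$. Lemma 4.1 then gives
$$S_i^{(t)}\hat{\mathcal E}_i^{(t)}\le2d^2r_{i,t}^2.$$
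Since $\alpha_i^{(t+1)}=\frac1me^{\eta_\alpha(S_i^{(t)}-\Phi_t)}$ and $ze^z\ge-1$, we also have $\alpha_i^{(t+1)}(S_i^{(t)}-\Phi_t)\ge-1/\eta_\alpha$. Using (5),
$$\begin{aligned}2d^2\sum_i\alpha_i^{(t+1)}r_{i,t}^2&\ge\Phi_t\langle\alpha^{(t+1)},\hat{\mathcal E}^{(t)}\rangle-\frac1{\eta_\alpha}\sum_i\hat{\mathcal E}_i^{(t)}\\&\ge\frac{\Phi_t^2-\Phi_{t-1}^2}2-\frac1{\eta_\alpha}\sum_i\hat{\mathcal E}_i^{(t)}.\end{aligned}$$
Sum over $t$. The last terms total $O(\sqrt T)$. Moreover, $\Phi_T\ge2d\max_ia_{i,T}-O(1)$ and $a_{i,T}=O(\sqrt T)$, so $\Phi_T^2\ge4d^2\max_ia_{i,T}^2-O(\sqrt T)$. Thus, on every sample path,
$$\max_i\sum_tf_{i,t}(\theta^{(t)})\le\sum_{t,i}\alpha_i^{(t+1)}f_{i,t}(\theta^{(t)})+O(\sqrt T).\tag{12}$$

Let $\theta^\circ$ minimize $\max_i\ell_i$. On any sequence of convex functions with gradient norms at most $M$, projected online gradient descent has regret at most $\operatorname{diam}(\Theta)^2/(2\eta_\theta)+\eta_\theta M^2T/2$ (Zinkevich, 2003). We may therefore replace $\theta^{(t)}$ by $\theta^\circ$ on the right of (12) at a cost of $O(\sqrt T)$. By (6), we may then replace $\alpha^{(t+1)}$ by $\alpha^{(t)}$ at a further cost of $O(\sqrt T)$. As $\alpha^{(t)}$ is independent of the samples at step $t$,
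$$\mathbb E\max_i\sum_tf_{i,t}(\theta^{(t)})\le T\max_i\ell_i(\theta^\circ)+O(\sqrt T).$$

Finally, $M_i=\sum_t\big(\ell_i(\theta^{(t)})-f_{i,t}(\theta^{(t)})\big)$ is a sum of bounded martingale differences, so $\mathbb E\max_iM_i\le(\sum_i\mathbb EM_i^2)^{1/2}=O(\sqrt T)$. Add this bound, divide by $T$, and apply Jensen's inequality. ∎
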